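\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bb}{\boldsymbol b}

\begin{document}
\title{A Quadrature-Free Proof of Derivative-Stable\\ Integrated Cauchy Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The thin layers of a convection--diffusion problem have to be approximated
together with their gradients and curvatures. Guo, Li and Xia proved that, for
an analytic layer profile, $M$ integrated Cauchy atoms do this with an error
that is exponentially small in $M$.

We give a short, self-contained proof of their theorem from Cauchy's integral
formula and partial fractions. Each atom multiplies the error in the Cauchy
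kernel by a number in a fixed interval $[0,\theta]$ with $\theta<1$, and the
product rule handles the derivatives. The proof uses no quadrature estimate,
interpolation nodes or polynomial approximation theorem. It also allows the
centres and widths of the atoms to be prescribed. For example, all atoms may
have the same width.
\end{abstract}

\section{Introduction}

When $0<\varepsilon\ll1$, solutions of the convection--diffusion equation
\begin{equation}\label{eq:pde}
 \mathcal L_\varepsilon u:=-\varepsilon\Delta u+\bb\cdot\nabla u+cu=f
\end{equation}
typically change abruptly across narrow layers. A flat layer with unit normal
$\bn$, position $s$ and thickness $\delta$ is modelled by
\begin{equation}\label{eq:layer}
 u_\delta(\bx)=U\Bigl(\frac{\bn\cdot\bx-s}{\delta}\Bigr),
\end{equation}
with $\delta\asymp\varepsilon$ for exponential layers and
$\delta\asymp\sqrt\varepsilon$ for characteristic ones. Since
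$\mathcal L_\varepsilon u_\delta$ involves $U$, $U'$ and $U''$, a trial
function should be accurate in all three.

Guo, Li and Xia \cite{GLX} build such trial functions from antiderivatives of
the Cauchy activation of \cite{LXZ}. Their main theorem
\cite[Theorem~1]{GLX} provides, for a profile $U$ analytic on a compact
interval $J$, an $M$-atom function $G_M$ with
\begin{equation}\label{eq:main}
 \sum_{k=0}^{2}\|U^{(k)}-G_M^{(k)}\|_{L^\infty(J)}\le C\sigma^{-M},
 \qquad \sigma>1.
\end{equation}
Their proof discretizes the Cauchy integral of $U'$ on a symmetric analytic
contour whose parametrization is continued to a complex strip. The rate comes
from the error theorem for the periodic trapezoidal rule (see \cite{TW}),
which they quote. Half-shifted nodes are paired to form real atoms, and the
error is bounded on a complex neighbourhood of $J$ so that it can be
differentiated.

Two older methods lead to estimates of the same kind. The first approximates
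the target by polynomials, at the exponential rate given by Bernstein's
theorem in the analytic case, and then imitates the polynomials by a network.
This is the method of Mhaskar \cite{Mhaskar}. Versions of it have been applied
to singular perturbations \cite{OSX}, to networks with prescribed inner
parameters \cite{LMX}, and to Cauchy networks \cite{Wang}. The second is
rational interpolation with preassigned poles, developed by Walsh
\cite[Chapters~VIII--IX]{Walsh}. There one chooses interpolation nodes suited
to the poles and estimates Hermite's remainder integral, usually by conformal
mapping or potential theory. Platte \cite{Platte} analyses inverse quadratics
in this way, and Gopal and Trefethen \cite{GT} bound the remainder factor by
factor for poles clustered at a corner.

Our argument is closest to the second method, but it does not interpolate.
Following an idea that goes back to Runge \cite{Runge}, we approximate the
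Cauchy kernel $1/(\zeta-t)$ and integrate in $\zeta$. The approximation need
only be continuous in $\zeta$, so it may involve $\overline\zeta$. For atoms
with poles $z_m$ and $\overline{z_m}$, this lets us make the relative error
exactly
\begin{equation}\label{eq:idea}
 \prod_{m=1}^{M}\Bigl(1-\omega\,\frac{|t-\zeta|^2}{|t-z_m|^2}\Bigr),
 \qquad t\in J,
\end{equation}
which is visibly exponentially small when $\omega>0$ is small and fixed.
Without the denominators, \eqref{eq:idea} is the scalar form of the error
operator $(I-\omega A^*A)^M$ of Landweber's iteration \cite{Landweber}.
Exponential convergence with preassigned poles is a classical phenomenon, and
we do not claim it as new. What we contribute is its derivation from
\eqref{eq:idea}, for which we know no earlier source. This has two benefits.

\begin{itemize}
\item \textbf{An elementary proof.}
The whole of \cite[Theorem~1]{GLX} follows from one algebraic identity,
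Cauchy's formula on a rectangle, and calculus on the real interval.

\item \textbf{Prescribed centres and widths.}
The estimate holds, with the same constants, for all choices of distinct poles
in a compact set that avoids $J$. In physical space every atom may therefore
have width exactly $\delta$.
\end{itemize}

Section~\ref{sec:atoms} fixes the notation, and Section~\ref{sec:proof}
contains the complete proof. Section~\ref{sec:physical} recovers the
physical-space estimates, and Section~\ref{sec:conclusion} discusses the
limitations of the method.

\section{Integrated Cauchy Approximation with Prescribed Atoms}

\subsection{Analytic profiles and Cauchy atoms}\label{sec:atoms}

Fix a compact interval $J\subset\mathbb R$ and a point $t_0\in J$. An
\emph{analytic profile} is a function that is holomorphic in an open complex
neighbourhood of $J$ and real at the real points of that neighbourhood. For
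$\lambda_1,\lambda_2\in\mathbb R$ and $d>0$, the integrated Cauchy atom and
its derivative are
\[
 \Phi_{\lambda_1,\lambda_2,d}(t)
 =\frac{\lambda_1}{2}\log(t^2+d^2)+\frac{\lambda_2}{d}\arctan\frac td,
 \qquad
 \Phi'_{\lambda_1,\lambda_2,d}(t)=\frac{\lambda_1t+\lambda_2}{t^2+d^2}.
\]

Fix also a compact set $Z\subset\mathbb C\setminus J$. We call centres
$\beta_m\in\mathbb R$ and widths $d_m>0$, $1\le m\le M$, \emph{admissible} if
the points $z_m=\beta_m+id_m$ are distinct and lie in $Z$. For instance, if
$Z=I+id$ with $I$ a nondegenerate compact interval and $d>0$, then any $M$
distinct centres in $I$ are admissible with the common width $d$. Put
\[
 q_m(t)=(t-\beta_m)^2+d_m^2,\qquad q=q_1\cdots q_M,
\]
so that $q_m(t)=|t-z_m|^2$ for real $t$. The $q_m$ are distinct monic
irreducible real quadratics. By partial fractions, every real polynomial $p$
of degree less than $2M$ therefore satisfies
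\begin{equation}\label{eq:pf}
 \frac{p(t)}{q(t)}
 =\sum_{m=1}^{M}\frac{\lambda_{1,m}(t-\beta_m)+\lambda_{2,m}}{q_m(t)}
 =\sum_{m=1}^{M}\Phi'_{\lambda_{1,m},\lambda_{2,m},d_m}(t-\beta_m)
\end{equation}
for suitable real numbers $\lambda_{1,m},\lambda_{2,m}$.

\subsection{Derivative-stable approximation by a product formula}
\label{sec:proof}

\begin{lem}[Approximation with a prescribed denominator]\label{lem:product}
Let $F$ be an analytic profile. There are $C_0>0$ and $\theta\in(0,1)$,
depending only on $F$, $J$ and $Z$, with the following property. For every
$M\ge1$ and all admissible centres and widths, some real polynomial $p$ of
degree less than $2M$ satisfies
\begin{equation}\label{eq:lemma}
 \|F-p/q\|_{L^\infty(J)}+\|(F-p/q)'\|_{L^\infty(J)}\le C_0M\theta^M.
\end{equation}
\end{lem}

\begin{proof}
Take a closed rectangle in the domain of $F$ with $J$ in its interior, and let
$\Gamma$ be its positively oriented boundary. On the compact set
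$J\times\Gamma\times Z$, the ratio $\kappa(t,\zeta,z)=|t-\zeta|^2/|t-z|^2$ is
positive, and both $\kappa$ and $\partial_t\kappa$ are continuous. Hence there
are $\omega,L>0$ and $\theta\in(0,1)$ such that $0\le1-\omega\kappa\le\theta$
and $\omega|\partial_t\kappa|\le L$ on this set. For real $t$ define
\[
 H(t,\zeta)=\prod_{m=1}^{M}\bigl(1-\omega\kappa(t,\zeta,z_m)\bigr)
 =\frac1{q(t)}\prod_{m=1}^{M}
 \bigl(q_m(t)-\omega(t-\zeta)(t-\overline\zeta)\bigr).
\]
The first expression and the product rule give
\begin{equation}\label{eq:small}
 0\le H\le\theta^M,\qquad |\partial_tH|\le LM\theta^{M-1}
 \qquad\text{on }J\times\Gamma.
\end{equation}

Expand the product in the second expression. Every term has degree $2M$ in
$t$, and every term other than $q(t)$ contains the factor $t-\zeta$. So the
product equals $q(t)-(\zeta-t)P(t,\zeta)$, where $P$ is a polynomial in
$t,\zeta,\overline\zeta$ of degree less than $2M$ in $t$. Equivalently,
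\begin{equation}\label{eq:kernel}
 \frac1{\zeta-t}=\frac{P(t,\zeta)}{q(t)}+\frac{H(t,\zeta)}{\zeta-t}.
\end{equation}
Insert \eqref{eq:kernel} into Cauchy's integral formula for $F$ and take real
parts. For real $t$ inside $\Gamma$ this yields
\begin{equation}\label{eq:error}
 F(t)-\frac{p(t)}{q(t)}
 =\operatorname{Re}\frac1{2\pi i}\int_\Gamma
   \frac{F(\zeta)}{\zeta-t}\,H(t,\zeta)\,d\zeta,
 \qquad
 p(t):=\operatorname{Re}\frac1{2\pi i}\int_\Gamma F(\zeta)P(t,\zeta)\,d\zeta,
\end{equation}
and $p$ is a real polynomial of degree less than $2M$. The function
$F(\zeta)/(\zeta-t)$ and its $t$-derivative are bounded on $J\times\Gamma$.
Applying \eqref{eq:small} to the error integral and to its $t$-derivative
gives \eqref{eq:lemma}.
\end{proof}

\paragraph{From the derivative to the profile.}
As in \cite{GLX}, we approximate $U'$ and integrate.

\begin{thm}[Derivative-stable approximation with prescribed atoms]
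\label{thm:main}
Let $U$ be an analytic profile. There are $C>0$ and $\sigma>1$, depending only
on $U$, $J$ and $Z$, with the following property. For every $M\ge1$ and all
admissible centres and widths, there are real coefficients such that
\begin{equation}\label{eq:G}
 G_M(t)=U(t_0)+\sum_{m=1}^{M}\Bigl[
 \Phi_{\lambda_{1,m},\lambda_{2,m},d_m}(t-\beta_m)
 -\Phi_{\lambda_{1,m},\lambda_{2,m},d_m}(t_0-\beta_m)\Bigr]
\end{equation}
satisfies
\[
 \sum_{k=0}^{2}\|U^{(k)}-G_M^{(k)}\|_{L^\infty(J)}\le C\sigma^{-M},
 \qquad
 \|U-G_M\|_{H^2(J)}\le|J|^{1/2}C\sigma^{-M}.
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:product} to $F=U'$ and take the coefficients from
\eqref{eq:pf}. The error $E=U-G_M$ has $E(t_0)=0$ and $E'=F-p/q$. Thus
$\|E\|_{L^\infty(J)}\le|J|\,\|E'\|_{L^\infty(J)}$, and
\[
 \sum_{k=0}^{2}\|E^{(k)}\|_{L^\infty(J)}\le(1+|J|)\,C_0M\theta^M
 \le C\sigma^{-M}
\]
for any fixed $\sigma\in(1,1/\theta)$. Squaring and integrating over $J$ gives
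the $H^2$ bound.
\end{proof}

This proves \cite[Theorem~1]{GLX} in full. The hypotheses made there imply
that $U$ is an analytic profile. The conclusion there is that \emph{some}
function of the form \eqref{eq:G} obeys both bounds with constants independent
of $M$, so it suffices to take $Z=I+id$ as above. Table~\ref{tab:compare}
compares the two proofs. The remarks that follow are not needed for the
theorem.

\begin{table}[ht]
\centering\small
\caption{The ingredients of the two proofs. Both start from Cauchy's formula
for $U'$ and end with one integration.}\label{tab:compare}
\medskip
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & Guo, Li and Xia & Present proof\\
\midrule
Contour & Symmetric analytic curve, with parametrization continued to a strip
 & A rectangle\\[2pt]
Exponential rate & Trapezoidal-rule error theorem, quoted
 & A product of $M$ numbers in $[0,\theta]$\\[2pt]
Real atoms & Half-shifted nodes and pairing of conjugate residues
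 & Real part and partial fractions\\[2pt]
Second derivative & Error bound on a complex neighbourhood and Cauchy's estimate
 & Product rule on $J$\\
\bottomrule
\end{tabularx}
\end{table}

\begin{remark}[Higher derivatives]
The integrand of the error integral in \eqref{eq:error} has $M+1$ factors. Its
$k$th derivative in $t$ is a sum of $(M+1)^k$ products, each of which leaves at
least $M-k$ factors of $H$ undifferentiated. By compactness it is
$O(M^k\theta^M)$ for fixed $k$. So the same $G_M$ approximates every derivative
of $U$ with the same $\sigma$, and only $C$ depends on the order.
\end{remark}

\begin{remark}[The polynomial case]
If each $q_m$ is replaced by $1$ and $\kappa$ by $|t-\zeta|^2$, the proof of
Lemma~\ref{lem:product} shows that polynomials approximate $F$ exponentially
fast. This is the qualitative form of Bernstein's theorem. The method of
\cite{Mhaskar} takes that theorem as its starting point, whereas here the same
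few steps produce the atoms directly.
\end{remark}

\subsection{Thickness-uniform estimates and PDE consequences}
\label{sec:physical}

The passage to physical space is the rescaling of \cite[Section~2.3]{GLX},
which we include for completeness. Let $\Sigma$ be a bounded, relatively open
part of the hyperplane $\bn\cdot\bx=s$, with surface measure $|\Sigma|$. Set
\[
 D_\delta=\{\boldsymbol y+\delta t\bn:\boldsymbol y\in\Sigma,\ t\in J\},
 \qquad
 \|v\|_{\mathcal X_\delta}^2
 =\sum_{k=0}^{2}\delta^{2k-1}\|\partial_{\bn}^kv\|_{L^2(D_\delta)}^2 .
\]

\begin{thm}[Estimates on a physical layer]\label{thm:physical}
Let $G_M$, $C$ and $\sigma$ be as in Theorem~\ref{thm:main}, and let
$\delta>0$. Then $g_{M,\delta}(\bx)=G_M((\bn\cdot\bx-s)/\delta)$ is a constant
plus $M$ integrated Cauchy atoms in the variable $\bn\cdot\bx$, with centres
$s+\delta\beta_m$ and widths $\delta d_m$. The error
$e=u_\delta-g_{M,\delta}$ satisfies
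\[
 \sum_{k=0}^{2}\delta^k\|D^ke\|_{L^\infty(D_\delta)}\le C\sigma^{-M},
 \qquad
 \|e\|_{\mathcal X_\delta}\le C'\sigma^{-M},
\]
where $C'=(|\Sigma||J|)^{1/2}C$. If $\bb$ and $c$ are bounded on $D_\delta$,
then also
\[
 \delta^{1/2}\|\mathcal L_\varepsilon e\|_{L^2(D_\delta)}
 \le C'\Bigl(\frac\varepsilon\delta+\|\bb\cdot\bn\|_{L^\infty(D_\delta)}
 +\delta\|c\|_{L^\infty(D_\delta)}\Bigr)\sigma^{-M}.
\]
\end{thm}

\begin{proof}
The first assertion follows from
$\Phi_{\lambda_1,\lambda_2,d}(r/\delta)
=\Phi_{\lambda_1,\delta\lambda_2,\delta d}(r)-\lambda_1\log\delta$.
With $t=(\bn\cdot\bx-s)/\delta$ and $E=U-G_M$, the chain rule gives
\[
 \delta^kD^ke=E^{(k)}(t)\,\bn^{\otimes k},\qquad
 \delta\mathcal L_\varepsilon e
 =-\frac\varepsilon\delta E''(t)+(\bb\cdot\bn)E'(t)+\delta cE(t).
\]
Since $D_\delta$ has volume $\delta|\Sigma||J|$, all three bounds follow from
Theorem~\ref{thm:main}.
\end{proof}

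Any $M\ge\log(C'/\eta)/\log\sigma$ thus achieves accuracy $\eta$ in
$\mathcal X_\delta$, whether $\delta\asymp\varepsilon$ or
$\delta\asymp\sqrt\varepsilon$. For $N$ separated layers, applying this to each
with tolerance $\eta/N$ makes the sum of the local errors at most $\eta$.

\begin{remark}[Width matching]
Guo, Li and Xia recommend physical widths comparable to $\delta$. Taking all
$d_m=1$ in Theorem~\ref{thm:physical} makes them equal to $\delta$ for every
$M$. In the quadrature construction the smallest width is $O(\delta/M)$,
because the first node is at parameter distance $\pi/(2M)$ from a real point of
the contour.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The derivative-stable approximation theorem of Guo, Li and Xia follows from the
kernel identity \eqref{eq:kernel}, and it does not depend on a special
placement of the atoms.

The theorem specifies neither the value of $\sigma$ nor the size of the
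coefficients, and our proof optimizes neither. For centres in $J$, a common
width $d$, and a rectangle with margin $a$ on every side of $J$, we have
$a^2/(|J|^2+d^2)\le\kappa\le(|J|+2a)^2/d^2$. One may therefore take
\[
 \theta=1-\frac{a^2d^2}{(|J|+2a)^2(|J|^2+d^2)} .
\]
Quadrature or interpolation at well-chosen points generally gives a faster
rate. The quadrature of \cite{GLX} also keeps
$\sum_m(|\lambda_{1,m}|+|\lambda_{2,m}|)$ bounded, which no construction can
guarantee once all widths are at least a prescribed $d$. Indeed, such a bound
would make the functions $G_M'$ locally uniformly bounded in the strip
$|\operatorname{Im}z|<d$, and by Montel's theorem $U'$ would extend
holomorphically to the whole strip. Finally, as in \cite{GLX}, the estimates
concern the existence of good approximants and say nothing about finding them
by training.

\end{document}
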